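\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\trace}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\begin{document}

\title{Analytic Isospectral Gains for Minimum-Shear\\ Covariance Control without Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that minimum-shear covariance control, with the nonsmooth spectral range of the symmetric gain as its cost, always has a real-analytic isospectral minimizer. The same holds for every convex, orthogonally invariant cost with compact sublevel sets, and every closed constraint on the terminal transition matrix that can be met at finite cost. The minimizer solves a finite Lax system that does not depend on the cost. An example in dimension four shows that the extremal equations of the smoothed problem are insufficient once the smoothing is removed.
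\end{abstract}

\section{Introduction}

Optimal controls usually owe their regularity to strict convexity, which makes the control a function of the state and the costate. When the cost has flat faces this mechanism is lost. Even for an invariant norm on a Lie group, the only shortest path between two points may then switch infinitely often \cite{LZ}. The spectral range of a symmetric matrix is a cost with large flat faces. We show that in ensemble steering with this cost, integrability can take the place of strict convexity.

Our starting point is the work of Sabbagh, Eldesoukey, Abdelgalil and Georgiou \cite{SEAG}. They proposed the spectral range of the gain, or {\em shear}, as an alternative to Brockett's attention \cite{Brockett}, and replaced it by a smooth, strictly convex surrogate. Their main theorem states that the surrogate problem has a minimizer obtained by integrating a Lax equation, along which the gain is isospectral. Sabbagh and Georgiou \cite{SG} obtained isospectrality for costs $\trace f(A)$ with $f'$ injective. They also asked which covariances a gain of prescribed spectrum can reach, and found a majorization condition that is necessary, and is sufficient for isotropic initial data. Existence and smoothness for a quadratic attention cost appear in \cite{SEAG2}. These regularity arguments do not apply to the spectral range itself.

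Here we remove the smoothing, and we allow the terminal position of every particle to be prescribed. We prove that any integrable symmetric gain can be replaced by an analytic isospectral one that has the same terminal transition matrix and whose spectrum is majorized by the mean spectrum of the original. The main step is a compactness theorem: a weak limit of smooth extremals solves a finite chain of Lax equations, although no bound on derivatives is assumed. We also show that the class of extremals in \cite{SEAG} has to be enlarged.

Several tools come from elsewhere. The spectral parameter is the one Manakov introduced for the rigid body \cite{Manakov}; degenerate versions of his flows are studied in \cite{DGJ,BAB}. Polynomial Killing fields \cite{BFPP} and eigenvectors over a spectral curve \cite{AvM} are standard in integrable systems. Taking limits of commuting families in a Grassmannian is an idea of Vinberg and Shuvalov \cite{Vinberg,Shuvalov}. The energy estimate in Lemma~\ref{lem:energy} uses a familiar device for elliptic equations with measure data \cite{BG}.

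\section{Problem formulation}

Let $n\ge2$. Write $\mathbb S(n)$, $\mathbb S_0(n)$ and $\mathbb S_+(n)$ for the real symmetric, traceless symmetric and positive definite matrices, and $\|\cdot\|$ for the operator norm. A {\em gain} is a function $A_\cdot\in L^1([0,1];\mathbb S(n))$. It moves the particles by the transition matrix
\[
\dot\Phi^A_t=A_t\Phi^A_t,\qquad \Phi^A_0=I,
\]
so that their covariance $\Sigma_t=\Phi^A_t\Sigma_0(\Phi^A_t)^\top$ obeys
\begin{equation}\label{eq:lyap}
\dot\Sigma_t=A_t\Sigma_t+\Sigma_tA_t .
\end{equation}

Let $\lambda(A)$ be the vector of eigenvalues in decreasing order, and $s_k(A)$ the sum of the first $k$. Each $s_k$ is convex and Lipschitz. For decreasing vectors, $a\prec b$ means that the partial sums of $a$ are at most those of $b$, with equal totals. The {\em mean spectrum} of a gain is $\bar\lambda(A_\cdot)=\int_0^1\lambda(A_t)\,dt$.

The shear and its surrogate in \cite{SEAG}, for $0<\theta<\infty$, are
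\begin{align*}
g_\infty(A)&=\lambda_1(A)-\lambda_n(A),\\
g_\theta(A)&=\theta^{-1}\log\trace\, e^{\theta A}+\theta^{-1}\log\trace\, e^{-\theta A}.
\end{align*}
They satisfy
\begin{equation}\label{eq:sandwich}
g_\infty\le g_\theta\le g_\infty+2\theta^{-1}\log n .
\end{equation}

\begin{problem}\label{p1}
Let $0<\theta\le\infty$, and let $\Sigma_0,\Sigma_1\in\mathbb S_+(n)$ have equal determinants. Minimize $J_\theta=\int_0^1g_\theta(A_t)^2dt$ over the traceless gains that steer $\Sigma_0$ to $\Sigma_1$.
\end{problem}

The problem is feasible: the constant gain $\log P$ will do, where $P\in\mathbb S_+(n)$ solves $P\Sigma_0P=\Sigma_1$. The case $\theta<\infty$ is the one treated in \cite{SEAG}.

More generally, call $F:\mathbb S(n)\to\mathbb R\cup\{+\infty\}$ a {\em spectral cost} if it is convex, is invariant under orthogonal conjugation, and has compact sublevel sets. Infinite values encode hard constraints on the spectrum.

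\begin{problem}\label{p2}
Given a spectral cost $F$ and a closed set $\mathcal T\subset\mathbb R^{n\times n}$, minimize $\int_0^1F(A_t)\,dt$ over the gains with $\Phi_1^A\in\mathcal T$.
\end{problem}

Problem~\ref{p1} is the case $\mathcal T=\{\Phi:\Phi\Sigma_0\Phi^\top=\Sigma_1\}$, with $F=g_\theta^2$ on $\mathbb S_0(n)$ and $F=+\infty$ elsewhere.

\section{Analysis}

We first describe the extremals of strictly convex costs. Call $A_\cdot$ a {\em Manakov gain} if
\begin{equation}\label{eq:manakov}
A_t=q(M_t),\qquad \dot M_t=[\Omega,A_t],
\end{equation}
for a real polynomial $q$, a constant real skew-symmetric $\Omega$, and $M_t\in\mathbb S(n)$. Both $M_t$ and $A_t$ are then isospectral, because
\begin{equation}\label{eq:traces}
\tfrac{d}{dt}\trace\, M^k=k\,\trace\big(\Omega[A,M^{k-1}]\big)=0 .
\end{equation}
The next lemma is the computation of \cite{SEAG,SG}, arranged so that it needs no differentiability.

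\begin{lemma}\label{lem:stat}
Let $G$ be finite, strictly convex and orthogonally invariant on $\mathbb S(n)$ or on $\mathbb S_0(n)$. Let $A_\cdot$ be a gain, let $L_t$ be a real solution of $\dot L=[L,A]$, and let $M_t$ be its symmetric part. If $A_t$ minimizes $G(\cdot)+\trace(M_t\,\cdot)$ on that space for a.e.\ $t$, then $A_\cdot$ is a Manakov gain.
\end{lemma}

{\em Proof:} The minimizer is unique, so it is equivariant under orthogonal conjugation of $M_t$. In particular $A_t$ commutes with every orthogonal matrix that commutes with $M_t$, and is therefore a polynomial in $M_t$. The skew part $\Omega$ of $L$ then satisfies $\dot\Omega=[M,A]=0$, while $\dot M=[\Omega,A]$. By \eqref{eq:traces} all the $M_t$ are orthogonally conjugate. By equivariance, one polynomial serves for a.e.\ $t$. \hfill$\Box$

For general costs we need a larger class. Put $d=n(n-1)/2$ and consider the chain
\begin{equation}\label{eq:chain}
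\dot K_j=[K_{j+1},K_0]\quad(0\le j<d),\qquad \dot K_d=0,
\end{equation}
for real matrices with $K_j^\top=(-1)^jK_j$. Call $A_\cdot$ a {\em Lax gain} if it is the component $K_0$ of a solution. A Lax gain is real-analytic because \eqref{eq:chain} is a polynomial system, and it is isospectral by the equation for $j=0$.

\begin{thm}\label{thm:main}
If Problem~\ref{p2} has a feasible gain of finite cost, then it has a minimizer that is a Lax gain. In particular, Problem~\ref{p1} has a real-analytic isospectral minimizer, obtained by integrating \eqref{eq:chain}, for all its boundary data and every $0<\theta\le\infty$.
\end{thm}

The same argument gives a statement that involves no cost.

\begin{thm}\label{thm:replace}
For every gain $B_\cdot$ there is a Lax gain $A_\cdot$ with $\Phi_1^A=\Phi_1^B$ and $\lambda(A_t)\prec\bar\lambda(B_\cdot)$.
\end{thm}

Both rest on a compactness property, which does not assume optimality.

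\begin{thm}\label{thm:compact}
The limit of a sequence of Manakov gains that converges weakly in $L^2$ is a Lax gain.
\end{thm}

The data $q,M_0,\Omega$ may degenerate along the sequence, so one cannot pass to the limit in \eqref{eq:manakov}. We pass to the limit in a whole space of commuting Lax matrices, which controls the eigenvectors of the limit gain. A conformally invariant estimate then forces its eigenvalues to be constant. We prepare the proofs with three lemmas.

For a gain $A_\cdot$ and $z\in\mathbb C\setminus\{0\}$, define
\[
\dot\Psi_t(z)=-z^{-1}A_t\Psi_t(z),\qquad\Psi_0(z)=I .
\]
This matrix is invertible, entire in $1/z$, and unitary for imaginary $z$. Also $\Psi_t(-1)=\Phi^A_t$. We use the following standard fact.

\smallskip
(W) {\em If $A^{(m)}\rightharpoonup A$ in $L^2$, then $\Psi^{(m)}_t(z)\to\Psi_t(z)$ uniformly in $t$ and locally uniformly in $z\neq0$.}
\smallskip

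Indeed, Gr\"onwall's inequality gives boundedness and equicontinuity, and every uniform limit solves the integral equation for $\Psi$.

\begin{lemma}\label{lem:approx}
Let $B_\cdot$ be a gain, $\sigma_k=\int_0^1s_k(B_t)dt$, and $\delta>0$. There is a Manakov gain with $\|\Phi^A_1-\Phi^B_1\|\le\delta$, $|\trace A_t-\sigma_n|\le\delta$, and $s_k(A_t)\le\sigma_k+\delta$ for all $k$ and $t$.
\end{lemma}

{\em Proof:} For $\epsilon>0$ consider, on $L^2([0,1];\mathbb S(n))$,
\begin{multline*}
I_\epsilon(A_\cdot)=\epsilon\int_0^1\trace A_t^2\,dt+\|\Phi^A_1-\Phi^B_1\|_F^2\\
+\sum_{k=1}^n\Big(\int_0^1s_k(A_t)\,dt-\sigma_k\Big)_+^2 ,
\end{multline*}
where $\|\cdot\|_F$ is the Frobenius norm. This functional is coercive, and is weakly lower semicontinuous by convexity and (W). Let $A_\cdot$ be a minimizer. Testing with bounded $L^1$ approximations of $B_\cdot$ shows that $\min I_\epsilon\to0$ as $\epsilon\to0$.

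Write $\Phi=\Phi^A$. The derivative of the endpoint term in a direction $A'_\cdot$ is $\int_0^1\trace(M_tA'_t)dt$, where $M_t$ is the symmetric part of
\[
L_t=2\,\Phi_t^{-\top}\Phi_1^\top(\Phi_1-\Phi_1^B)\,\Phi_t^\top .
\]
Note that $\dot L=[L,A]$. Put $c_k=2(\int_0^1 s_k(A_t)dt-\sigma_k)_+$ and $G(X)=\epsilon\,\trace X^2+\sum_kc_ks_k(X)$. Compare $A$ with $A+\tau(A'-A)$, use convexity, and let $\tau\downarrow0$. This gives
\[
\int_0^1\big(G(A'_t)-G(A_t)+\trace M_t(A'_t-A_t)\big)dt\ge0
\]
for all $A'_\cdot\in L^2$. Hence $A_t$ minimizes $G(\cdot)+\trace(M_t\,\cdot)$ for a.e.\ $t$, and $A_\cdot$ is a Manakov gain by Lemma~\ref{lem:stat}. Thus $s_k(A_t)$ is constant and $\trace A_t=\log\det\Phi_1$. Since $\sigma_n=\log\det\Phi_1^B$, the bounds hold for small $\epsilon$. \hfill$\Box$

Let $\mathcal P$ be the real vector space of complex $n\times n$ matrix polynomials in $z$ of degree at most $d$ that are Hermitian for imaginary $z$. Given a gain, call $Y\in\mathcal P$ a {\em Killing polynomial} if
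\[
Y_t(z):=\Psi_t(z)Y(z)\Psi_t(z)^{-1}
\]
belongs to $\mathcal P$ for all $t$. By interpolation in $z$, the coefficients of $Y_t$ are then absolutely continuous, and
\begin{equation}\label{eq:killing}
z\dot Y_t(z)=[Y_t(z),A_t].
\end{equation}
In particular $[Y_t(0),A_t]=0$ a.e. Conversely, a solution of \eqref{eq:killing} in $\mathcal P$ starts at a Killing polynomial. For a Manakov gain, $M_t+z\Omega$ is such a solution.

For a holomorphic, nowhere vanishing vector $v(z)$, and a fixed $t\in[0,1]$, put
\begin{equation}\label{eq:w}
u_t(z)=\log\frac{|\Psi_t(z)v(z)|}{|v(z)|},\qquad w=u_t-t\,u_1 .
\end{equation}

\begin{lemma}\label{lem:pole}
Let $Y$ be a Killing polynomial for $A_\cdot$ such that $Y(0)$ has simple spectrum. The eigenprojections $P_{k,t}(z)$ of $Y_t(z)$ are holomorphic in a disc about $0$ that is independent of $t$, and
\[
A_t=\sum_ka_k(t)P_{k,t}(0)\quad\mbox{a.e.},
\]
with real integrable $a_k$. If $v(z)$ is holomorphic and spans the range of $P_{k,0}(z)$ near $0$, then
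\[
u_t(z)+\mathrm{Re}(1/z)\int_0^ta_k(s)\,ds
\]
extends smoothly across $z=0$.
\end{lemma}

{\em Proof:} The characteristic polynomial of $Y_t(z)$ does not depend on $t$. Its roots are distinct and holomorphic near $0$, so Lagrange interpolation gives the projections. The formula for $A_t$ follows from $[Y_t(0),A_t]=0$.

The vector $\psi_t=\exp(z^{-1}\int_0^ta_k)\,\Psi_tv$ lies in the range of $P_{k,t}(z)$. Therefore
\[
\dot\psi_t=-z^{-1}\big(A_t-a_k(t)I\big)P_{k,t}(z)\,\psi_t,\qquad\psi_0=v(z).
\]
Since $(A_t-a_k(t)I)P_{k,t}(0)=0$, the coefficient is holomorphic at $z=0$, with a bound that is integrable in $t$. So $\psi_t$ is holomorphic and nonzero there. The function in the statement is $\log(|\psi_t|/|v|)$. \hfill$\Box$

\begin{lemma}\label{lem:energy}
Let $A_\cdot$ be a Manakov gain for which $M_0$ has simple spectrum. Let $v(z)\neq0$ be a holomorphic eigenvector of $M_0+z\Omega$ on an open set $O\subset\mathbb C\setminus\{0\}$. Then, with respect to area,
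\begin{equation}\label{eq:energy}
\int_O\frac{|\nabla w|^2}{1+w^2}\le2\pi^2n(n-1).
\end{equation}
\end{lemma}

{\em Proof:} The plane curve $\det(\nu I-M_t-z\Omega)=0$ has degree $n$ and does not depend on $t$. It has no multiple component, since $M_0$ has simple spectrum. Let $\mathcal C$ be the normalization of its projective closure. This is a compact Riemann surface, possibly disconnected, with $n$ unramified points over $z=0$.

The kernel of $\nu I-M_t-z\Omega$ is a line at all but finitely many points, and extends to a holomorphic map $\ell_t:\mathcal C\to\mathbb{CP}^{n-1}$. On each component, $\ell_t$ is given by a column of the adjugate matrix, whose entries have degree at most $n-1$. By B\'ezout's theorem, the total degree of $\ell_t$ is at most $n(n-1)$. For local holomorphic nonvanishing lifts $v_t$ of $\ell_t$, the measures $\Delta\log|v_t|$ patch together to a smooth measure $\rho_t\ge0$ on $\mathcal C$. Its mass is $2\pi\deg\ell_t\le2\pi n(n-1)$.

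Using lifts of $\ell_0$ in \eqref{eq:w} defines $u_t$ on $\mathcal C\setminus\{z=0\}$, including the points over $z=\infty$. There $\Psi_t$ carries lifts of $\ell_0$ to lifts of $\ell_t$. So $u_t$ is smooth and $\Delta u_t=\rho_t-\rho_0$.

Over $z=0$ apply Lemma~\ref{lem:pole} to $Y=M_0+z\Omega$. The $a_k$ are constant by \eqref{eq:manakov}, so the singular terms cancel in $w$. Thus $w$ is smooth on all of $\mathcal C$, and
\[
\Delta w=\rho_t-(1-t)\rho_0-t\rho_1 .
\]
Integration by parts gives
\[
\int_{\mathcal C}\frac{|\nabla w|^2}{1+w^2}=-\int_{\mathcal C}\arctan(w)\,\Delta w\le\frac\pi2\cdot4\pi n(n-1).
\]
The integral on the left is conformally invariant. The eigenvalue belonging to $v(z)$ lifts $O$, less finitely many points, injectively and conformally into $\mathcal C$. This proves \eqref{eq:energy}. \hfill$\Box$

\medskip
{\em Proof of Theorem~\ref{thm:compact}:} Let $A^{(m)}\rightharpoonup A$. Solutions of \eqref{eq:manakov} depend continuously on $M_0$. After changing $A^{(m)}$ uniformly by at most $1/m$, we may therefore assume that $M_0^{(m)}$ has simple spectrum. Write $H_m(z)=M_0^{(m)}+z\Omega^{(m)}$.

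{\em Step 1: commuting Killing polynomials for $A_\cdot$.} Let $V_m\subset\mathcal P$ be the real span of
\[
(iz)^jH_m(z)^l,\qquad j\ge0,\quad 0\le l\le n-1,\quad j+l\le d .
\]
These are commuting Killing polynomials for $A^{(m)}$. They are linearly independent, because $H_m(z)$ has simple spectrum for small $z$. By the choice of $d$,
\[
\dim V_m=n(d+1)-\tfrac{n(n-1)}2=(n-1)(d+1)+1 .
\]
Along a subsequence, $V_m$ converges in the Grassmannian of $\mathcal P$ to a space $V$ of the same dimension. Its elements commute. They are Killing polynomials for $A_\cdot$ by (W), since $\mathcal P$ is closed under pointwise limits on $\mathbb C\setminus\{0\}$.

Let $V^j$ consist of the elements of $V$ divisible by $z^j$, so that $V^0=V$ and $V^{d+1}=0$. By the dimension count, $\dim(V^j/V^{j+1})\ge n$ for some $j$. Put $W=(iz)^{-j}V^j\subset\mathcal P$. For imaginary $z$ we have $\|Y_t(z)\|=\|Y(z)\|$, so $Y_t$ and $Y$ vanish to the same order at $0$. Hence $W$ also consists of commuting Killing polynomials.

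The values at $z=0$ of the elements of $W$ form a space of commuting Hermitian matrices of dimension at least $n$. It is therefore the space of all real diagonal matrices in some orthonormal basis of $\mathbb C^n$. Choose $Y\in W$ such that $Y(0)$ has simple spectrum. Lemma~\ref{lem:pole} gives $A_t=\sum_ka_k(t)P_{k,t}(0)$.

{\em Step 2: the $a_k$ are constant.} Fix $k$ and $t$. Take $v$ as in Lemma~\ref{lem:pole}, on a small disc $|z|<r$ where $Y(z)$ has simple spectrum. Choose $Y^{(m)}\in V_m$ with $Y^{(m)}\to(iz)^jY$.

Let $O$ be an annulus with compact closure in $0<|z|<r$. For large $m$, the matrix $Y^{(m)}(z)$ has simple spectrum on $O$, and one of its holomorphic eigenprojections converges uniformly to $P_{k,0}(z)$. Applying it to $v$ gives holomorphic eigenvectors $v^{(m)}\to v$. They are eigenvectors of $H_m(z)$ as well, since $H_m$ commutes with $Y^{(m)}$. By (W) and Cauchy's estimates, the corresponding functions $w^{(m)}$ converge to $w$ locally in $C^1$. Lemma~\ref{lem:energy}, Fatou's lemma and exhaustion by annuli give
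\begin{equation}\label{eq:finite}
\int_{0<|z|<r}\frac{|\nabla w|^2}{1+w^2}<\infty .
\end{equation}

By Lemma~\ref{lem:pole}, $w+c\,\mathrm{Re}(1/z)$ is smooth at $z=0$, where
\[
c=\int_0^ta_k(s)\,ds-t\int_0^1a_k(s)\,ds .
\]
In the coordinate $\zeta=1/z$ we thus have $|\nabla_\zeta w|\to|c|$ as $\zeta\to\infty$. Moreover $w$ is bounded on a half-strip $|\mathrm{Re}\,\zeta|<1$, $\mathrm{Im}\,\zeta>2/r$. The half-strip has infinite area, so \eqref{eq:finite} and conformal invariance force $c=0$. As $t$ is arbitrary, $a_k$ is a.e.\ constant.

{\em Step 3: the chain.} Choose $K\in W$ with $K(0)=\sum_ka_kP_{k,0}(0)$, and let $\tilde K_t=\Psi_tK\Psi_t^{-1}$. The matrix $\tilde K_t(0)$ commutes with $Y_t(0)$. The trace of $\tilde K_t(z)P_{k,t}(z)$ is independent of $t$ for $z\ne0$, hence also for $z=0$, where it equals $a_k$. Therefore $\tilde K_t(0)=A_t$ a.e.

By \eqref{eq:killing}, the coefficients $K_j$ of $\tilde K_t$ satisfy $\dot K_j=[K_{j+1},A]$, with $K_0=A$ and $K_{d+1}=0$. They also satisfy $K_j^*=(-1)^jK_j$. Since $A$ is real, their real parts solve \eqref{eq:chain} and have the required symmetry. \hfill$\Box$

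\medskip
{\em Proof of Theorems~\ref{thm:main} and~\ref{thm:replace}:} Let $B^{(m)}$ be gains with $\bar\lambda(B^{(m)})\to b$. Apply Lemma~\ref{lem:approx} to $B^{(m)}$ with $\delta=1/m$. The resulting Manakov gains are uniformly bounded, since their traces are bounded and their largest eigenvalues are bounded above. A subsequence converges weakly in $L^2$, and its limit $A_\cdot$ is a Lax gain by Theorem~\ref{thm:compact}. The functionals $\int s_k$ are weakly lower semicontinuous, $\int s_n$ is weakly continuous, and $A_\cdot$ is isospectral. Together with (W), this gives
\begin{equation}\label{eq:limit}
\lambda(A_t)\prec b,\qquad\Phi_1^A=\lim\Phi_1^{B^{(m)}}
\end{equation}
along the subsequence. A constant sequence yields Theorem~\ref{thm:replace}.

For Theorem~\ref{thm:main}, note that $F$ is lower semicontinuous and bounded below. Let $B^{(m)}$ be a minimizing sequence and $J^*$ the infimum. By invariance and Jensen's inequality,
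\[
F\big(\diag\,\bar\lambda(B^{(m)})\big)\le\int_0^1F(B_t^{(m)})\,dt .
\]
Since sublevel sets are compact, we may assume that $\bar\lambda(B^{(m)})\to b$ with $F(\diag\, b)\le J^*$. The Lax gain in \eqref{eq:limit} is feasible because $\mathcal T$ is closed. A vector majorized by $b$ is a convex combination of permutations of $b$, by the theorems of Hardy--Littlewood--P\'olya and Birkhoff. Hence $F(A_t)\le F(\diag\,b)\le J^*$. \hfill$\Box$

\medskip
We next recover the theorem of \cite{SEAG} and identify what its minimizers converge to.

\begin{cor}\label{cor:theta}
Fix the boundary data of Problem~\ref{p1}. For $\theta<\infty$, every minimizer $A^\theta$ is a Manakov gain. Every sequence of such minimizers with $\theta\to\infty$ has a subsequence that converges weakly in $L^2$. Each such limit is a Lax gain that minimizes $J_\infty$, and the covariance paths converge uniformly.
\end{cor}

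{\em Proof:} The functional $J_\theta$ and the endpoint map are $C^1$ on $L^2([0,1];\mathbb S_0(n))$. Let $\Lambda_t\in\mathbb S(n)$ solve $\dot\Lambda=-\Lambda A-A\Lambda$. Then $L=\Lambda\Sigma$ solves $\dot L=[L,A]$, and the derivative of $\trace(\Lambda_1\Sigma_1)$ in a direction $A'_\cdot$ is $2\int\trace(M_tA'_t)dt$, with $M$ the symmetric part of $L$. If this derivative vanishes identically, then $M_1$ is scalar, so $\Lambda_1$ is a multiple of $\Sigma_1^{-1}$. Hence the endpoint map is a submersion into the manifold of fixed determinant.

The Lagrange multiplier rule now gives a $\Lambda$ for which $A^\theta_t$ minimizes $\frac12g_\theta^2(\cdot)+\trace(M_t\,\cdot)$ on $\mathbb S_0(n)$. This is the system of \cite{SEAG}. The function $g_\theta$ is positive and strictly convex on $\mathbb S_0(n)$, so Lemma~\ref{lem:stat} applies.

By \eqref{eq:sandwich},
\[
J_\infty(A^\theta)^{1/2}\le(\min J_\infty)^{1/2}+2\theta^{-1}\log n .
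\]
Since $\|A\|\le g_\infty(A)$ on $\mathbb S_0(n)$, the sequence is bounded in $L^2$. The rest follows from weak lower semicontinuity, (W) and Theorem~\ref{thm:compact}. \hfill$\Box$

For the reachability problem of \cite{SG} we obtain, up to closure, a parametrization by finitely many initial values.

\begin{cor}
Let $\Sigma_0\in\mathbb S_+(n)$ and let $b\in\mathbb R^n$ be decreasing. The closure of the set of covariances reached at $t=1$ by gains with $\lambda(A_t)=b$ a.e.\ equals the set reached by Lax gains with $\lambda(A_0)\prec b$.
\end{cor}

{\em Proof:} The convex hull of $\{A:\lambda(A)=b\}$ is $\{A:\lambda(A)\prec b\}$. The gains with values in this hull form a weakly compact set. By fast switching, the gains of spectrum $b$ are weakly dense in it. By (W), its set of endpoints is the closure in question. Now apply Theorem~\ref{thm:replace}. \hfill$\Box$

\begin{remark}
Any orthogonally invariant norm on $\mathbb S_0(n)$ defines a right-invariant sub-Finsler structure on $SL(n,\mathbb R)$, which is bracket generating. Theorem~\ref{thm:main}, with $\mathcal T$ a single point, shows that any two points are joined by an analytic shortest path. For general Lie groups and norms this fails \cite{LZ}.
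\end{remark}

\begin{remark}
Theorem~\ref{thm:main} cannot hold for every minimizer. Take $\Sigma_0=I$ and $\Sigma_1=\diag(e^2,1,e^{-2})$. Feasible gains satisfy $\int g_\infty(A_t)dt\ge\log(\|\Phi_1\|\|\Phi_1^{-1}\|)=2$. So the traceless part of $\diag(1,a(t),-1)$ minimizes $J_\infty$ for any measurable $a$ with $|a|\le1$ and zero mean. We do not claim that the length $d$ of the chain is minimal.
\end{remark}

\section{Example}

We show that Manakov gains do not suffice for the unsmoothed problem. Let $n=4$ and
\[
\Sigma_0=\begin{bmatrix}1&0&0&0\\0&2&-2&0\\0&-2&3&0\\0&0&0&3\end{bmatrix}.
\]

\begin{thm}\label{thm:example}
There are $\Sigma_1\in\mathbb S_+(4)$, arbitrarily close to $\Sigma_0$ and of the same determinant, for which no minimizer of Problem~\ref{p1} with $\theta=\infty$ is a Manakov gain.
\end{thm}

We work on a short interval $[0,T]$, with gains of norm at most one and any trace. All implied constants are absolute. Put $\omega=1/2$ and $\gamma=\sqrt{1-\omega^2}$. The eigenvalue $1$ of $\Sigma_0$ is simple, with eigenvector $e_1$, and
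\[
\Sigma_0(e_2+\omega e_3)=e_2-\omega e_3 .
\]

Let $x^*_t=\cos(\omega t)e_1+\sin(\omega t)e_3$ and $p^*=\dot x^*$. For a unit vector $y\perp x_t^*$ near $e_2$, let $U(t,y)$ be the $4\times2$ matrix whose columns are an orthonormal basis of $\{x_t^*,y\}^\perp$, the first along the projection of $p^*_t$. We take $U$ smooth, with $U(0,e_2)=[e_3\ e_4]$. Call a gain {\em special} if
\begin{equation}\label{eq:special}
\begin{gathered}
B=x^*y^\top+yx^{*\top}+UCU^\top,\\
\dot y=-Bp^*,\qquad y_0=e_2,
\end{gathered}
\end{equation}
for a measurable $C_t\in\mathbb S(2)$ with $\|C_t\|\le1$. This equation preserves $|y|=1$ and $y\perp x^*$. The eigenvalues of $B$ are $\pm1$ and those of $C$. Write $\Sigma^B_T$ for the covariance reached from $\Sigma_0$.

\begin{lemma}\label{lem:rigid}
Let $T$ be small, $B^*$ special, and $\|B_t\|\le1$ a.e. If $\Sigma_T^B$ is a multiple of $\Sigma_T^{B^*}$, then $B$ is special and $\Sigma^B_T=\Sigma_T^{B^*}$.
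\end{lemma}

{\em Proof:} Solve the linear system
\begin{equation}\label{eq:lin}
\begin{aligned}
\dot x&=Bh+p,&\dot y&=-Bp-\gamma^2h,\\
\dot p&=-By+\gamma^2x,\quad&\dot h&=Bx-y,
\end{aligned}
\end{equation}
starting from $(x,y,p,h)=(e_1,e_2,\omega e_3,0)$. For $B^*$ the solution is $(x^*,y^*,p^*,0)$, with $y^*$ given by \eqref{eq:special}. The vectors
\[
\xi_\pm=y-p\pm\gamma(x+h),\qquad\eta_\pm=y+p\pm\gamma(x-h)
\]
satisfy $\dot\xi_\pm=(B\mp\gamma I)\xi_\pm$ and $\dot\eta_\pm=-(B\mp\gamma I)\eta_\pm$. At $t=0$ we have $\xi_\pm=\Sigma_0\eta_\pm$. For all $t$ we have $\langle\xi_\pm,\eta_\pm\rangle=2\gamma^2$ and $\langle\xi_\pm,\eta_\mp\rangle=0$, whence
\[
|x|^2-|h|^2=1,\qquad|y|^2-|p|^2=\gamma^2 .
\]

Put $D=|x|^2+|y|^2-2\langle y,Bx\rangle$. Since $\|B\|\le1$, both $|Bx-y|^2$ and $|By-x|^2$ are at most $D$. The two invariants and \eqref{eq:lin} give
\[
D+2\tfrac d{dt}\langle h,y\rangle=\omega^2|x|^2-|\dot x|^2+|Bh|^2-\gamma^2|h|^2 .
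\]
With $\delta=x-x^*$ we also have
\[
\omega^2|x|^2-|\dot x|^2=\omega^2|\delta|^2-|\dot\delta|^2-2\tfrac d{dt}\langle p^*,\delta\rangle .
\]
Hence
\begin{equation}\label{eq:E}
\mathcal E:=\int_0^T(D+|\dot\delta|^2)\,dt\le\omega^2\!\int_0^T(|\delta|^2+|h|^2)\,dt-2\beta,
\end{equation}
where $\beta=\langle h_T,y_T\rangle+\langle p^*_T,\delta_T\rangle$. Let $r=(\delta,p-p^*,h)$. We claim that $\beta=O(|r_T|^2)$.

Write $\Phi^B_T=\Phi^{B^*}_TQ$. Then $Q=I+O(T)$ lies in the group of matrices for which $Q\Sigma_0Q^\top$ is a positive multiple of $\Sigma_0$. This group acts on $X=(\xi_\pm,\eta_\pm)$ by $Q\cdot X=(Q\xi_\pm,Q^{-\top}\eta_\pm)$. We have
\[
X_T-X_T^*=R\,\Xi,\qquad\Xi=Q\cdot X_0-X_0,
\]
where $R=I+O(T)$ is the flow of \eqref{eq:lin} for $B^*$. The local orbit of $X_0$ is a submanifold. So $\Xi=\Xi'+O(|\Xi|^2)$ for a tangent vector
\[
\Xi'=(Z\xi_\pm,-Z^\top\eta_\pm)\big|_{t=0},\qquad Z\Sigma_0+\Sigma_0Z^\top=2c\Sigma_0 .
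\]
We need two facts about such vectors.

First, $R\Xi'=(Z'\xi^*_\pm,-Z'^\top\eta^*_\pm)|_{t=T}$, where $Z'=\Phi_T^{B^*}Z(\Phi_T^{B^*})^{-1}$. On this vector the linear part $\langle h,y^*\rangle+\langle p^*,\delta\rangle$ of $\beta$ takes the value
\[
\tfrac1{4\gamma}\big(\langle\eta_+^*,Z'\xi_+^*\rangle-\langle\eta_-^*,Z'\xi_-^*\rangle\big).
\]
The two products equal $\langle\eta_\pm,Z\Sigma_0\eta_\pm\rangle|_{t=0}=2c\gamma^2$, so this value is zero. Hence $\beta=O(|\Xi|^2)$.

Second, $\Xi'$ is determined by its $(x,p,h)$ components. Suppose that they vanish, and put $f=e_2-\omega e_3$. The $x$ and $h$ components give $Ze_1=Z^\top e_1=0$, and so $c=0$. The $p$ component gives $Zf=-Z^\top\Sigma_0^{-1}f=\Sigma_0^{-1}Zf$. Thus $Zf$ is parallel to $e_1$. It is also orthogonal to $e_1$, so $Zf=0$ and $\Xi'=0$.

It follows that $|\Xi|=O(|r_T|+T|\Xi|+|\Xi|^2)$. Since $|\Xi|=O(T)$, we get $|\Xi|=O(|r_T|)$ for small $T$, which proves the claim.

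Now \eqref{eq:E} gives $\mathcal E=O(\sup|r|^2)$. On the other hand $r_0=0$, $\dot h=Bx-y$, and $\dot p-\dot p^*=x-By-\omega^2\delta$. The Cauchy--Schwarz inequality therefore gives $\sup|r|^2=O(T\mathcal E)$. For small $T$ we conclude that $\mathcal E=0$, $r=0$ and $\Xi=0$. Thus $Bx^*=y$, $By=x^*$ and $\dot y=-Bp^*$, so $B$ is special. Finally, $Q$ fixes a nonzero vector and scales the norm defined by $\Sigma_0^{-1}$ by a constant factor. That factor is therefore one. \hfill$\Box$

\begin{lemma}\label{lem:const}
If a special gain is a Manakov gain with positive trace, then $C_t$ is constant.
\end{lemma}

{\em Proof:} Put $M=x^*y^\top+yx^{*\top}$ and $\Omega=p^*x^{*\top}-x^*p^{*\top}$. Then $\Omega$ is constant and $\dot M=[\Omega,B]$, so $H=M+z\Omega$ solves \eqref{eq:killing} for the gain $B$. For small $z$ it has rank two and nonzero eigenvalues $\pm\nu$, where $\nu=\sqrt{1-\omega^2z^2}$. Its eigenprojection for $-\nu$ is $\Pi=(H^2-\nu H)/(2\nu^2)$.

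Write $B=q(M')$ with $\dot M'=[\Omega',B]$, and let $H'=M'+z\Omega'$. Since $\trace\, C>0$ and $\|C\|\le1$, the eigenvalue $-1$ of $B$ is simple. Hence $H'$ has a holomorphic eigenprojection $P(z)$ with $P(0)=\Pi(0)$.

Both $P$ and $\Pi$ solve \eqref{eq:killing}. Suppose that $E=P-\Pi$ has a first Taylor coefficient $E_k$ that is not identically zero in $t$. By \eqref{eq:killing}, $E_k$ commutes with $B$, and so with $\Pi(0)$. The identity $E=PE+E\Pi$ then gives $(I-2\Pi(0))E_k=0$, a contradiction. So $P=\Pi$, and $[H',H^2]=\nu[H',H]$. As $\nu$ is not a rational function, $[H',H]=0$. That is,
\begin{equation}\label{eq:comm}
\begin{gathered}
{[M,M']}=0,\qquad[\Omega,\Omega']=0,\\
{[M,\Omega']}+[\Omega,M']=0 .
\end{gathered}
\end{equation}

By the first relation, $x^*\pm y$ are eigenvectors of $M'$, with constant eigenvalues. Subtract from $H'$ a constant linear combination of $H$ and $I$, so that $M'x^*=M'y=0$. This preserves \eqref{eq:comm}. The matrix $U^\top M'U$ still has constant eigenvalues, and $C$ is still a fixed polynomial in it.

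By the second relation, $\Omega'$ preserves the plane of $x^*$ and $p^*$, so $\Omega'p^*$ is parallel to $x^*$. Hence $\langle x^*,[M,\Omega']p^*\rangle=0$, and the third relation gives $\langle p^*,M'p^*\rangle=0$. So $U^\top M'U$ has zero $(1,1)$ entry, constant trace and constant determinant. By continuity it is constant, and so is $C$. \hfill$\Box$

\begin{lemma}\label{lem:dim}
For small $T$ there is a special gain $B^*$ with $\trace B^*_t>0$ whose terminal covariance is not reached by any special gain with constant $C$.
\end{lemma}

{\em Proof:} Constant controls reach a smooth image of a subset of $\mathbb S(2)\cong\mathbb R^3$, which cannot contain a four-dimensional submanifold. It therefore suffices to show that the smooth map $C_\cdot\mapsto\Sigma_T$ on $L^\infty$ has rank at least four at the control that jumps from $\frac13I$ to $\diag(\frac23,\frac13)$ at time $T/2$.

Write \eqref{eq:lyap} and \eqref{eq:special} as $\dot\chi=\mathcal V(\chi)+\mathcal V_C(\chi)$, where $\chi=(t,y,\Sigma)$ and $\mathcal V_C$ is linear in $C$. Let $R_s=I+O(T)$ be the linearized flow from time $s$ to time $T$. The range of the differential of $C_\cdot\mapsto\chi_T$ contains $R_s\mathcal V_E(\chi_s)$ for all $s$ and all $E\in\mathbb S(2)$. It also contains the one-sided derivatives in $s$, which are $R_s[\mathcal V+\mathcal V_{C_{s\pm}},\mathcal V_E]$. Taking their difference at $s=T/2$, we find that it contains $R_s[\mathcal V_{E_1},\mathcal V_{E_2}]$, where
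\[
E_1=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad E_2=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\]
As $T$ is small, we need only check that the $\Sigma$-components of the $\mathcal V_E$ and of this bracket span four dimensions at $\chi_0$.

The $\mathcal V_E$ give the three-dimensional space of matrices $S\Sigma_0+\Sigma_0S$, with $S$ symmetric and supported on the coordinates $3,4$. Along $\mathcal V_{E_1}$ and $\mathcal V_{E_2}$ we have $\dot y=-\omega e_3$ and $\dot y=-\omega e_4$, respectively. Differentiating the identities $UEU^\top y=UEU^\top x^*=0$ shows that, modulo this space, the bracket gives $Z\Sigma_0+\Sigma_0Z^\top$ with
\[
Z=e_4e_3^\top-e_3e_4^\top+\omega(e_4e_2^\top+e_2e_4^\top).
\]
The $(2,4)$ and $(3,4)$ entries of $(Z-S)\Sigma_0+\Sigma_0(Z-S)^\top$ are $\frac12+2S_{34}$ and $-1-6S_{34}$. They cannot both vanish. \hfill$\Box$

\medskip
{\em Proof of Theorem~\ref{thm:example}:} Take $B^*$ from Lemma~\ref{lem:dim}. Let $\Sigma_1=\Sigma_0+O(T)$ be the positive multiple of $\Sigma_T^{B^*}$ that has the determinant of $\Sigma_0$. The traceless part of $TB^*_{Tt}$, $0\le t\le1$, steers $\Sigma_0$ to $\Sigma_1$ with $J_\infty=4T^2$.

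Suppose that a Manakov gain $A_\cdot$ is a minimizer. Its spectrum is constant, with range at most $2T$. For a suitable constant $c$, the gain $B_t=T^{-1}A_{t/T}-cI$ is then a Manakov gain on $[0,T]$ with $\|B_t\|\le1$, and it reaches a multiple of $\Sigma_T^{B^*}$. By Lemma~\ref{lem:rigid}, $B$ is special and reaches $\Sigma_T^{B^*}$ itself. Comparing determinants shows that its constant trace is positive. By Lemma~\ref{lem:const} its control $C$ is constant, contrary to the choice of $B^*$. \hfill$\Box$

For these data, Corollary~\ref{cor:theta} shows that the minimizers of \cite{SEAG} accumulate, as $\theta\to\infty$, only at Lax gains that solve no system of the form \eqref{eq:manakov}.

\begin{thebibliography}{99}
\bibitem{AvM} M. Adler and P. van Moerbeke. Linearization of Hamiltonian systems, Jacobi varieties and representation theory. {\em Adv. Math.}, 38:318--379, 1980.
\bibitem{BG} L. Boccardo and T. Gallou\"et. Non-linear elliptic and parabolic equations involving measure data. {\em J. Funct. Anal.}, 87:149--169, 1989.
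\bibitem{BAB} A. Bravo-Doddoli, P. Arathoon, and A. M. Bloch. Integrable sub-Riemannian geodesic flows on the special orthogonal group. arXiv:2411.09008, 2024.
\bibitem{Brockett} R. W. Brockett. Minimum attention control. In {\em Proc. 36th IEEE Conf. Decision and Control}, pages 2628--2632, 1997.
\bibitem{BFPP} F. E. Burstall, D. Ferus, F. Pedit, and U. Pinkall. Harmonic tori in symmetric spaces and commuting Hamiltonian systems on loop algebras. {\em Ann. of Math.}, 138:173--212, 1993.
\bibitem{DGJ} V. Dragovi\'c, B. Gaji\'c, and B. Jovanovi\'c. Singular Manakov flows and geodesic flows on homogeneous spaces. arXiv:0901.2444, 2009.
\bibitem{LZ} L. V. Lokutsievskiy and M. I. Zelikin. Finsler and sub-Finsler geodesics with chattering. arXiv:2505.24474, 2025.
\bibitem{Manakov} S. V. Manakov. Note on the integration of Euler's equations of the dynamics of an $n$-dimensional rigid body. {\em Funct. Anal. Appl.}, 10:328--329, 1976.
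\bibitem{SEAG2} R. Sabbagh, A. Eldesoukey, M. Abdelgalil, and T. T. Georgiou. Minimizing control attention: the linear Gauss--Markov paradigm. arXiv:2512.07046, 2025.
\bibitem{SEAG} R. Sabbagh, A. Eldesoukey, M. Abdelgalil, and T. T. Georgiou. On the isospectral nature of minimum-shear covariance control. arXiv:2604.07608, 2026.
\bibitem{SG} R. Sabbagh and T. T. Georgiou. Isospectral steering. arXiv:2604.23895, 2026.
\bibitem{Shuvalov} V. V. Shuvalov. On limits of Mishchenko--Fomenko subalgebras in Poisson algebras of semisimple Lie algebras. {\em Funct. Anal. Appl.}, 36:298--305, 2002.
\bibitem{Vinberg} E. B. Vinberg. On certain commutative subalgebras of a universal enveloping algebra. {\em Math. USSR-Izv.}, 36:1--22, 1991.
\end{thebibliography}

\end{document}
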